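# Jointly Sparse Approximation With Linearly Independent Sources: A MUSIC-Weighted Algorithm for Every Dictionary and a Matching Hardness Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for sparse direction of arrival (DOA) estimation usually require an incoherent basis matrix, which a fine angular grid does not provide. This paper replaces that requirement by a condition on the sources. Consider models with $R$ source waveforms whose sample correlation matrix has smallest eigenvalue at least $\alpha>0$; this requires at least $R$ snapshots. Fix $c>0$ and $\epsilon>0$. For every basis matrix and arbitrary data, we select at most $(1+c)R$ columns in deterministic polynomial time, with a squared residual at most $\max\{1,1/(\alpha c)\}+\epsilon$ times that of the best such model. The algorithm solves $\ell_{2,1}$-norm problems with softened MUSIC weights and then selects columns greedily. We also prove that the factor is exact: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm attains a factor below $\max\{1,1/(\alpha c)\}$ for all basis matrices. Under that hypothesis, $(1+1/\alpha)R$ columns is the threshold for matching the best model to within $1+\epsilon$. For orthogonal waveforms the threshold is $2R$. The hardness result concerns general basis matrices and is not claimed for uniform linear arrays.**

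***Index Terms*—Computational complexity, DOA estimation, joint sparsity, MUSIC, volume sampling.**

## I. Introduction

Locating $R$ narrowband sources with a sensor array is a basic task of array processing. Capon's method [1] and MUSIC [2] do so by scanning a spectrum. The deterministic maximum likelihood (ML) method instead looks for the $R$ steering vectors that leave the smallest least squares residual. On a grid of $M$ directions, an exhaustive search for them examines about $M^R$ subsets.

Sparse optimization offers a way around this search. Malioutov, Çetin and Willsky [3] relax it to $\ell_{2,1}$-norm minimization. Wei, Yuan and Ling [4] solve the relaxation by greedy block coordinate descent (GBCD). They show that, without noise, GBCD selects only true directions when $R\le(1+1/\mu)/2$, where $\mu$ is the mutual coherence. On the grid of their experiments $\mu$ is essentially one, so the condition allows a single source. They therefore weight the selection rule by the MUSIC spectrum and observe much better resolution. MUSIC weights are placed in the objective itself in [5], and greedy variants of MUSIC continue to appear [6]. This raises a question that the coherence analysis leaves open: *how close can such a method come to exhaustive search when nothing is assumed about the basis matrix?*

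The guarantees known to us do not answer it. Those for GBCD [7], simultaneous greedy pursuit [8] and the group Lasso [9] assume a restricted isometry, coherence or restricted eigenvalue condition. Subspace methods exploit the rank of the sources and are exact without noise [10], but their noise analysis again uses a restricted isometry property [11]. The bounds for greedy selection in [12] and for hard thresholding in [13] deteriorate with the conditioning of the columns. The result of [14] allows any matrix but draws the support at random. Some assumption is needed, because with one snapshot the problem is NP-hard [15] and remains hard even when many extra columns are allowed [16].

This paper makes three contributions.

First, we give an algorithm whose guarantee depends only on the correlation of the sources. Let their sample correlation matrix have smallest eigenvalue at least $\alpha>0$. With $R+k$ columns, $k\ge1$, the squared residual is within a factor $\max\{1,R/(\alpha k)\}$ of that of the best such model, up to an arbitrarily small loss. With $R$ columns the factor is $2R/\alpha$. The basis matrix, support, source powers and noise are arbitrary.

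Second, under the same assumption we obtain a support recovery condition for arbitrary noise. For Gaussian noise and fixed $\alpha$, we also obtain the usual error rate of exhaustive search.

Third, we prove that for $k=cR$, with $c$ and $\alpha$ fixed, the factor cannot be improved over general basis matrices unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The upper and lower bounds agree for every $c>0$ and $\alpha\in(0,1]$.

Our selection step builds on volume sampling. Its derandomization comes from [17], the bound on elementary symmetric polynomials from [18], and formulas for the expected projection appear in [19]. Those papers approximate a matrix by its own columns. A related relax-and-round scheme for experimental design, with the analogous loss $(1+c)/c$ and a matching integrality gap, is given in [20]. What is added here is the weighting lemma, the reweighting analysis that reaches factor one, and the matching hardness proof.

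Section II formulates the problem. Section III presents the algorithm and its guarantee, and Section IV treats support recovery and noise. Section V establishes optimality, and Section VI concludes. The paper is theoretical and reports no experiments.

We write $\mathbf b_i$ for the $i$-th column of $\mathbf B$ and $\mathbf s^i$ for the $i$-th row of $\mathbf S$. For an index set $\mathcal T$, $\mathbf P_{\mathcal T}$ is the orthogonal projector onto the span of $\{\mathbf b_i:i\in\mathcal T\}$, and $\mathbf P_{\mathcal T}^\perp=\mathbf I-\mathbf P_{\mathcal T}$. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The $j$-th elementary symmetric polynomial is $e_j$, and $\kappa^{(l)}$ is the vector $\kappa$ with its $l$-th entry set to zero.

## II. Problem Formulation

An array of $N$ sensors records $L$ snapshots

$$\mathbf X=\mathbf B\mathbf S+\mathbf N. \tag{1}$$

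The basis matrix $\mathbf B\in\mathbb C^{N\times M}$ contains the steering vectors of the grid, and $\mathbf S\in\mathbb C^{M\times L}$ has at most $R$ nonzero rows. We assume only that the columns of $\mathbf B$ are nonzero. The matrix $\mathbf N$ is arbitrary, so it may include off-grid and calibration errors. Deterministic ML minimizes $\|\mathbf P_{\mathcal T}^\perp\mathbf X\|_F^2$ over $|\mathcal T|\le R$.

Let $\mathbf\Gamma(\mathbf S)$ be the sample correlation matrix of the nonzero rows,

$$\mathbf\Gamma(\mathbf S)_{ii'}=\frac{\mathbf s^i(\mathbf s^{i'})^H}{\|\mathbf s^i\|\,\|\mathbf s^{i'}\|}.$$

Let $\mathcal S(R,\alpha)$ be the set of all $\mathbf S$ with at most $R$ nonzero rows and $\mathbf\Gamma(\mathbf S)\succeq\alpha\mathbf I$. We say that an algorithm has *factor $\gamma$ with $m$ columns* if, for all $\mathbf B$ and $\mathbf X$, it returns $|\mathcal T|\le m$ with

$$\|\mathbf P_{\mathcal T}^\perp\mathbf X\|_F^2\le\gamma\,\|\mathbf X-\mathbf B\mathbf S\|_F^2\quad\text{for all }\mathbf S\in\mathcal S(R,\alpha). \tag{2}$$

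Whenever the ML solution lies in $\mathcal S(R,\alpha)$, this compares the algorithm with exhaustive search.

Our upper bound holds for a finer parameter, which charges each source separately:

$$\beta(\mathbf S)=\inf\Big\{\sum_i\frac1{\alpha_i}:\ \alpha_i>0,\ \operatorname{diag}(\alpha_i)\preceq\mathbf\Gamma(\mathbf S)\Big\}. \tag{3}$$

It is finite exactly when the nonzero rows are linearly independent. On $\mathcal S(R,\alpha)$ we have $\beta\le R/\alpha$, and $R$ orthogonal waveforms give $\beta=R$. Neither $\alpha$ nor $\beta$ depends on the directions or the powers of the sources.

## III. MUSIC-Weighted Greedy Selection Algorithm

The algorithm first solves a short sequence of weighted $\ell_{2,1}$-norm problems. It then turns the best solution, which need not be sparse, into a set of at most $m=R+k$ columns.

### A. Soft MUSIC Weights

MUSIC splits the singular vectors of the data into a signal part and a noise part. We soften this split for a matrix $\mathbf G$ as follows. If $\operatorname{rank}\mathbf G\le R$, let $\mathbf W(\mathbf G)$ be the projector onto the orthogonal complement of its range. Otherwise let $g_1\ge g_2\ge\cdots$ be the nonzero singular values of $\mathbf G$, with left singular vectors $\mathbf u_l$, and put

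$$\mathbf W(\mathbf G)=\mathbf I-\sum_l\omega_l\mathbf u_l\mathbf u_l^H,\qquad \omega_l=\min\{1,g_l^2/\tau\}, \tag{4}$$

where $\tau>0$ is chosen so that $\sum_l\omega_l=R$. In both cases

$$\mathbf 0\preceq\mathbf W\preceq\mathbf I,\qquad \operatorname{tr}(\mathbf I-\mathbf W)\le R. \tag{5}$$

*Lemma 1:* Every $\mathbf Y$ of rank at most $R$ satisfies

$$\operatorname{tr}(\mathbf Y^H\mathbf W(\mathbf G)\mathbf Y)\le\|\mathbf Y-\mathbf G\|_F^2 .$$

*Proof:* In the first case $\mathbf W$ is a projector with $\mathbf W\mathbf G=\mathbf 0$, and the claim follows. In the second, let $\mathbf\Omega=\mathbf I-\mathbf W$. Obtain $\mathbf G'$ from $\mathbf G$ by replacing each $g_l$ with $g_l/\sqrt{\omega_l}$, so that $\mathbf G=\mathbf\Omega^{1/2}\mathbf G'$. Expanding gives

$$\|\mathbf Y-\mathbf G\|_F^2-\operatorname{tr}(\mathbf Y^H\mathbf W\mathbf Y)=\|\mathbf G\|_F^2-\|\mathbf G'\|_F^2+\|\mathbf\Omega^{1/2}\mathbf Y-\mathbf G'\|_F^2 .$$

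By the Eckart–Young theorem, the right side is at least $\|\mathbf G\|_F^2$ minus the sum of the $R$ largest squared singular values of $\mathbf G'$. These squared singular values are $\max\{g_l^2,\tau\}$. Let $h$ be the number of indices with $g_l^2>\tau$. The choice of $\tau$ gives $(R-h)\tau=\sum_{l>h}g_l^2$. The sum in question is therefore $\sum_{l\le h}g_l^2+(R-h)\tau=\|\mathbf G\|_F^2$. ■

The next lemma is the only place where the assumption on the sources is used.

*Lemma 2:* If $\beta(\mathbf S)<\infty$ and $\mathbf V\succeq\mathbf 0$, then

$$\Big(\sum_i(\mathbf b_i^H\mathbf V\mathbf b_i)^{1/2}\|\mathbf s^i\|\Big)^2\le\beta(\mathbf S)\operatorname{tr}\big((\mathbf B\mathbf S)^H\mathbf V\mathbf B\mathbf S\big).$$

*Proof:* Take $(\alpha_i)$ feasible in (3). On the nonzero rows, $\operatorname{diag}(\alpha_i\|\mathbf s^i\|^2)\preceq\mathbf S\mathbf S^H$. By Cauchy–Schwarz, the left side is at most

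$$\Big(\sum_i\frac1{\alpha_i}\Big)\sum_i\alpha_i\|\mathbf s^i\|^2\,\mathbf b_i^H\mathbf V\mathbf b_i\le\Big(\sum_i\frac1{\alpha_i}\Big)\operatorname{tr}(\mathbf B^H\mathbf V\mathbf B\,\mathbf S\mathbf S^H).$$

Now take the infimum. ■

### B. Weighted Minimization and Greedy Selection

Fix a tolerance $0<\zeta<1$ and let $\bar k=\max\{k,1\}$. Given $\mathbf W$ satisfying (5), define

$$w_i=\big(\mathbf b_i^H\mathbf W\mathbf b_i+\zeta\|\mathbf b_i\|^2\big)^{1/2},$$

$$F(\mathbf S)=\|\mathbf X-\mathbf B\mathbf S\|_F^2+\frac1{\bar k}\Big(\sum_iw_i\|\mathbf s^i\|\Big)^2. \tag{6}$$

The function $F$ is convex. Its penalty is squared because $F$ then bounds the residual achievable with $R+k$ columns, as we show next.

Given any $\hat{\mathbf S}$, let $\mathbf C$ have columns $\mathbf c_i=(\|\hat{\mathbf s}^i\|/w_i)^{1/2}\mathbf b_i$. If $\operatorname{rank}\mathbf C\le m$, we select a basis of its columns. Otherwise we start from $\mathcal T=\emptyset$ and add $m$ indices one at a time. Among the columns of $\mathbf C$ outside the current span, we add the one that minimizes $\Psi(\mathcal T\cup\{i\})$, where

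$$\Psi(\mathcal T)=\sum_{l=1}^N\frac{e_{m-|\mathcal T|}(\kappa^{(l)})}{e_{m-|\mathcal T|}(\kappa)}\,\|\mathbf u_l^H\mathbf P_{\mathcal T}^\perp\mathbf X\|^2 \tag{7}$$

and $(\kappa_l,\mathbf u_l)$ are the eigenpairs of $\mathbf P_{\mathcal T}^\perp\mathbf C\mathbf C^H\mathbf P_{\mathcal T}^\perp$. This score is the expected final residual if the remaining columns were drawn by volume sampling.

*Lemma 3:* For every $\hat{\mathbf S}$, the selected set has $|\mathcal T|\le R+k$. Its squared residual $\|\mathbf P_{\mathcal T}^\perp\mathbf X\|_F^2$ is at most $F(\hat{\mathbf S})$ if $k\ge1$, and at most $2F(\hat{\mathbf S})$ if $k=0$.

*Proof:* See Appendix A. ■

The full algorithm is given in Table I. Its first weights come from the data, as in MUSIC. Later weights come from the previous fit.

**TABLE I. MUSIC-Weighted Greedy Selection**

> Given $\mathbf B$, $\mathbf X$, integers $R\ge1$, $k\ge0$, $t\ge1$, and $0<\zeta<1$. Set $\mathbf G_0=\mathbf X$.
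>
> For $j=1,\dots,t$:
>
> 1. Let $F_j$ be the function (6) with $\mathbf W=\mathbf W(\mathbf G_{j-1})$.
> 2. Find $\mathbf S_j$ with $F_j(\mathbf S_j)\le F_j(\mathbf 0)$ and $F_j(\mathbf S_j)\le\min F_j+\zeta^2\|\mathbf X\|_F^2$.
> 3. Set $\mathbf G_j=\mathbf B\mathbf S_j$.
>
> Choose the $j$ with the smallest $F_j(\mathbf S_j)$. Apply the selection rule (7) to $\mathbf S_j$, with the weights of that round, and return $\mathcal T$.

### C. Global Guarantee

*Theorem 1:* Let $\mathbf B$ have nonzero columns and let $\mathbf X$ be arbitrary. The algorithm of Table I runs in time polynomial in the input size, $t$ and $\log(1/\zeta)$, and returns $|\mathcal T|\le R+k$. For every $\mathbf S$ with at most $R$ nonzero rows and $\beta=\beta(\mathbf S)<\infty$,

$$\|\mathbf P_{\mathcal T}^\perp\mathbf X\|_F^2\le\gamma\Big[\Big(1+\frac1t\Big)\|\mathbf X-\mathbf B\mathbf S\|_F^2+9\zeta\|\mathbf X\|_F^2\Big], \tag{8}$$

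where

$$\gamma=\max\{1,\beta/k\}\ \text{ if }k\ge1,\qquad \gamma=2\max\{1,\beta\}\ \text{ if }k=0 .$$

If $\beta\le k/2$, the term $1/t$ can be replaced by $2^{-t}$.

*Proof:* See Appendix B. ■

The algorithm does not need to know $\beta$. The theorem is informative when $R+k<\operatorname{rank}\mathbf B$, since otherwise the selected columns could span the whole range of $\mathbf B$.

*Remark 1:* Coherent sources can be handled by partial enumeration. Suppose that deleting $d<R$ nonzero rows of $\mathbf S$ leaves linearly independent rows. For each set of $d$ columns, project them out of $\mathbf B$ and $\mathbf X$, discard zero columns, and run the algorithm with $R-d$ in place of $R$. The best result satisfies (8) with $\beta$ computed from the remaining rows. The running time grows by a factor $M^d$.

## IV. Support Recovery and Noise Resistance

Assume (1), where $\mathbf S$ has exactly $R$ linearly independent nonzero rows, indexed by $\mathcal T_0$. Define

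$$\Delta_m=\min\{\|\mathbf P_{\mathcal T}^\perp\mathbf B\mathbf S\|_F:\ |\mathcal T|\le m,\ \mathcal T\not\supseteq\mathcal T_0\}.$$

This is the distance from the signal to the nearest $m$-column model that omits a true direction. It can be small on a fine grid, and it limits exhaustive search as well. With noise of norm $\Delta_m/2$, the data can lie midway between the two models.

*Corollary 1:* With $\gamma$ as in Theorem 1, suppose that

$$\Delta_{R+k}>\Big(1+\sqrt{\gamma(1+1/t)}\Big)\|\mathbf N\|_F+3\sqrt{\gamma\zeta}\,\|\mathbf X\|_F .$$

Then $\mathcal T\supseteq\mathcal T_0$. In particular, $\mathcal T=\mathcal T_0$ if $k=0$.

*Proof:* Combine (8) with $\|\mathbf P_{\mathcal T}^\perp\mathbf B\mathbf S\|_F\le\|\mathbf P_{\mathcal T}^\perp\mathbf X\|_F+\|\mathbf N\|_F$. ■

For $k\ge\beta$, the condition tends to $\Delta_{R+k}>2\|\mathbf N\|_F$ as $t\to\infty$ and $\zeta\to0$. For $k=0$ and orthogonal waveforms, it tends to $\Delta_R>(1+\sqrt{2R})\|\mathbf N\|_F$.

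Reaching factor one is important for random noise. Most of the noise energy lies outside any small set of columns, so a fixed larger factor would not ensure any denoising.

*Corollary 2:* Let $\mathbf N$ have independent $\mathcal{CN}(0,\sigma^2)$ entries. Take $k\ge2\beta(\mathbf S)$ with $m=R+k\le M$, and choose $t,\zeta$ so that $(2^{-t}+9\zeta)\|\mathbf X\|_F^2\le\sigma^2$. For every $x>0$, with probability at least $1-e^{-x}$,

$$\|\mathbf P_{\mathcal T}\mathbf X-\mathbf B\mathbf S\|_F\le\sigma\Big(2\sqrt{(m+R)L}+2\sqrt{m\log(eM/m)+x}+1\Big).$$

*Proof:* We have $\|\mathbf P_{\mathcal T}^\perp\mathbf X\|_F^2\le\|\mathbf N\|_F^2+\sigma^2$. This follows from Theorem 1 if $\|\mathbf N\|_F\le\|\mathbf X\|_F$, and it is trivial otherwise. Let $D=\|\mathbf P_{\mathcal T}\mathbf X-\mathbf B\mathbf S\|_F$. Expanding the square gives

$$D^2\le2D\,\|\mathbf P_{\mathcal T\cup\mathcal T_0}\mathbf N\|_F+\sigma^2,$$

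so $D\le2\|\mathbf P_{\mathcal T\cup\mathcal T_0}\mathbf N\|_F+\sigma$. For a fixed $\mathcal T$, Gaussian concentration bounds the projected noise by $\sigma(\sqrt{(m+R)L}+s)$, except with probability $e^{-s^2}$. Take a union bound over the at most $(eM/m)^m$ possible sets. ■

For $\mathbf S\in\mathcal S(R,\alpha)$ and $k=\lceil2R/\alpha\rceil$, the squared error is of order $\sigma^2(R/\alpha)(L+\log(eM/R))$. For fixed $\alpha$, this is the usual rate of exhaustive search. The analysis of the group Lasso in [9] obtains a rate of this form under a restricted eigenvalue condition, which is not needed here.

## V. Optimality of the Approximation Factor

One might suspect that the loss $R/(\alpha k)$ comes from the convex relaxation or from the selection rule. The next theorem shows that it is inherent. The inputs are rational matrices $\mathbf B$ and $\mathbf X$ and the integer $R$.

*Theorem 2:* Fix $\alpha\in(0,1]$ and $c>0$, and let

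$$\gamma^\star=\max\Big\{1,\frac1{\alpha c}\Big\}.$$

(a) For every $\gamma>\gamma^\star$, a deterministic polynomial-time algorithm has factor $\gamma$ with $(1+c)R$ columns, in the sense of (2).

(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm with success probability at least $2/3$ has a factor $\gamma<\gamma^\star$ with $(1+c)R$ columns.

*Proof:* For (a), exhaustive search is polynomial when $R$ is below any fixed constant. For larger $R$, apply Theorem 1 with $k=\lfloor cR\rfloor$ and a large constant $t$. For rational inputs, a nonzero squared residual is at least $2^{-\mathrm{poly}}$. We may therefore choose $\log(1/\zeta)$ polynomial and make the additive term in (8) an arbitrarily small fraction of any nonzero squared residual.

For (b), a factor below one is impossible when $\mathbf X-\mathbf B\mathbf S$ is nonzero and orthogonal to every column. The case $\gamma<1/(\alpha c)$ is proved in Appendix C. ■

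Letting $c\to0$ shows that, under the same hypothesis, no constant factor is achievable with $R$ columns, even for orthogonal waveforms.

The reduction encodes a constraint satisfaction problem. If the constraints are satisfiable, some $R$ columns form an orthonormal basis on the sensors that carry the data. Their errors on the other sensors then cancel, except for a fraction close to $\alpha$. If the constraints are far from satisfiable, every choice of $(1+c)R$ columns behaves like a set of independent random vectors. Inverting such a set amplifies the error energy by $1/c$.

## VI. Conclusion

For linearly independent sources, a bound on source correlation can replace every condition on the basis matrix. Soft MUSIC weights, reweighted $\ell_{2,1}$-norm minimization and a greedy selection rule give a factor arbitrarily close to $\max\{1,1/(\alpha c)\}$ with $(1+c)R$ columns. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, this is the best polynomial-time guarantee over general basis matrices.

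Two questions remain. With exactly $R$ columns, we prove a factor of order $R/\alpha$ but exclude only constant factors. Also, the hard instances are not steering matrices, so a better factor may be possible for a uniform linear array.

## Appendix A: Proof of Lemma 3

Let $\nu=\sum_iw_i\|\hat{\mathbf s}^i\|$. Let $\mathbf\Theta$ have rows $(w_i/\|\hat{\mathbf s}^i\|)^{1/2}\hat{\mathbf s}^i$, with zero rows where $\hat{\mathbf s}^i=\mathbf 0$. Then

$$\mathbf C\mathbf\Theta=\mathbf B\hat{\mathbf S},\qquad\|\mathbf\Theta\|_F^2=\nu,\qquad\operatorname{tr}(\mathbf W\mathbf C\mathbf C^H)\le\nu. \tag{9}$$

If $\operatorname{rank}\mathbf C\le m$, the squared residual is at most $\|\mathbf X-\mathbf B\hat{\mathbf S}\|_F^2$, and we are done. Assume from now on that $\operatorname{rank}\mathbf C>m$.

*1) The score is a conditional expectation:* Draw an $m$-element set $\mathcal U$ with probability proportional to $\det(\mathbf C_{\mathcal U}^H\mathbf C_{\mathcal U})$. Let $(\kappa_l,\mathbf u_l)$ be the eigenpairs of $\mathbf C\mathbf C^H$, in decreasing order. By Cauchy–Binet, the normalizing constant is $e_m(\kappa)$. For a vector $\mathbf x$,

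$$\sum_{|\mathcal U|=m}\det(\mathbf C_{\mathcal U}^H\mathbf C_{\mathcal U})\|\mathbf P_{\mathcal U}^\perp\mathbf x\|^2=\sum_{|\mathcal U|=m}\det\big([\mathbf C_{\mathcal U},\mathbf x]^H[\mathbf C_{\mathcal U},\mathbf x]\big).$$

The right side is the coefficient of $s^{m+1}$ in

$$\det\big(\mathbf I+s(\mathbf C\mathbf C^H+\mathbf x\mathbf x^H)\big)-\det(\mathbf I+s\mathbf C\mathbf C^H)=s\sum_l|\mathbf u_l^H\mathbf x|^2\prod_{l'\ne l}(1+s\kappa_{l'}).$$

Hence

$$\mathbf\Pi:=\mathbb E\,\mathbf P_{\mathcal U}^\perp=\sum_l\frac{e_m(\kappa^{(l)})}{e_m(\kappa)}\mathbf u_l\mathbf u_l^H. \tag{10}$$

Conditioned on $\mathcal U\supseteq\mathcal T$, the remaining indices have the same kind of distribution for the matrix $\mathbf P_{\mathcal T}^\perp\mathbf C$. Therefore

$$\Psi(\mathcal T)=\mathbb E\big[\|\mathbf P_{\mathcal U}^\perp\mathbf X\|_F^2\ \big|\ \mathcal U\supseteq\mathcal T\big].$$

Revealing a uniformly chosen element of $\mathcal U\setminus\mathcal T$ expresses $\Psi(\mathcal T)$ as a convex combination of the values $\Psi(\mathcal T\cup\{i\})$. The greedy rule thus never increases $\Psi$. Its final squared residual is at most $\Psi(\emptyset)=\operatorname{tr}(\mathbf X^H\mathbf\Pi\mathbf X)$.

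*2) Bounding the expectation:* Let $\chi=\sum_{l>R}\kappa_l>0$. By (5) and Ky Fan's principle, $\operatorname{tr}((\mathbf I-\mathbf W)\mathbf C\mathbf C^H)\le\sum_{l\le R}\kappa_l$. With (9), this gives $\chi\le\nu$.

Every $j$-element index set has at least $j-R$ elements larger than $R$. Consequently,

$$(j-R)\,e_j(\kappa)\le\chi\,e_{j-1}(\kappa)\qquad(j>R), \tag{11}$$

and the same inequality holds with $\kappa^{(l)}$ in place of $\kappa$.

If $k\ge1$, then

$$e_m(\kappa)=e_m(\kappa^{(l)})+\kappa_le_{m-1}(\kappa^{(l)})\ge e_m(\kappa^{(l)})\,(1+k\kappa_l/\chi).$$

Thus $\mathbf\Pi\preceq(\mathbf I+(k/\chi)\mathbf C\mathbf C^H)^{-1}$. The ridge regression identity and (9) give

$$\Psi(\emptyset)\le\min_{\mathbf\Theta'}\Big\{\|\mathbf X-\mathbf C\mathbf\Theta'\|_F^2+\frac\chi k\|\mathbf\Theta'\|_F^2\Big\}\le\|\mathbf X-\mathbf B\hat{\mathbf S}\|_F^2+\frac{\nu^2}k=F(\hat{\mathbf S}).$$

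If $k=0$, then $\kappa_le_R(\kappa^{(l)})\le e_{R+1}(\kappa)\le\chi e_R(\kappa)$ by (11), so $\mathbf C^H\mathbf\Pi\mathbf C\preceq\chi\mathbf I$. Since also $\mathbf\Pi\preceq\mathbf I$,

$$\Psi(\emptyset)\le2\|\mathbf X-\mathbf C\mathbf\Theta\|_F^2+2\chi\|\mathbf\Theta\|_F^2\le2F(\hat{\mathbf S}).\qquad■$$

## Appendix B: Proof of Theorem 1

Fix $\mathbf S$, and put

$$\mathbf Y=\mathbf B\mathbf S,\qquad E=\|\mathbf X-\mathbf Y\|_F^2,\qquad D_j=\|\mathbf G_j-\mathbf Y\|_F^2,\qquad\rho=\beta/\bar k .$$

Note that $D_0=E$. If $E>\|\mathbf X\|_F^2$, then (8) is trivial, so assume otherwise. Then $\|\mathbf Y\|_F\le2\|\mathbf X\|_F$. Since $F_j(\mathbf S_j)\le\|\mathbf X\|_F^2$, we also have $D_j\le4\|\mathbf X\|_F^2$.

Apply Lemma 2 with $\mathbf V=\mathbf W(\mathbf G_{j-1})+\zeta\mathbf I$, and then Lemma 1. This gives

$$F_j(\mathbf S)\le E+\rho D_{j-1}+4\rho\zeta\|\mathbf X\|_F^2. \tag{12}$$

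The penalty is convex and the data term is quadratic, so

$$F_j\big((1-\zeta)\mathbf S_j+\zeta\mathbf S\big)\le(1-\zeta)F_j(\mathbf S_j)+\zeta F_j(\mathbf S)-\zeta(1-\zeta)D_j .$$

The left side is at least $F_j(\mathbf S_j)-\zeta^2\|\mathbf X\|_F^2$. Dividing by $\zeta$ and using the bound on $D_j$ yields

$$F_j(\mathbf S_j)+D_j\le F_j(\mathbf S)+5\zeta\|\mathbf X\|_F^2. \tag{13}$$

Let $F_{\min}=\min_jF_j(\mathbf S_j)$ and $\xi=(4\rho+5)\zeta\|\mathbf X\|_F^2$. Combining (12) and (13),

$$D_j-E\le\rho\,(D_{j-1}-E)-(F_{\min}-\rho E-\xi).$$

Iterate from $D_0-E=0$ and use $D_t\ge0$. With $Z=1+\rho+\dots+\rho^{t-1}$, we obtain

$$F_{\min}\le\Big(\rho+\frac1Z\Big)E+\xi=\Big(1+\frac{\rho^t}Z\Big)E+\xi. \tag{14}$$

For $\rho\ge1$, the coefficient of $E$ is at most $\rho+1/t$. For $\rho\le1$, it is at most $1+\min\{1/t,\rho^t\}$. Moreover, $\xi\le9\max\{1,\rho\}\zeta\|\mathbf X\|_F^2$. Lemma 3 now gives (8) and the final assertion of the theorem.

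It remains to check the running time. Since $w_i\ge\sqrt\zeta\|\mathbf b_i\|$, every minimizer of $F_j$ satisfies $\sum_i\|\mathbf b_i\|\|\mathbf s^i\|\le(\bar k/\zeta)^{1/2}\|\mathbf X\|_F$. Step 2 is therefore a convex problem on an explicitly bounded set, which the ellipsoid method solves in the stated time [21]. The selection rule evaluates $\Psi$ at most $mM$ times.

Finite precision suffices for rational data. The proof allows any $w_i^2$ between $\mathbf b_i^H\mathbf W\mathbf b_i+\zeta\|\mathbf b_i\|^2/2$ and the value in (6), and the remaining slack absorbs the rounding of the column scalings in $\mathbf C$. By Appendix A, $\Psi$ is a ratio of coefficients of characteristic polynomials. ■

## Appendix C: Proof of Theorem 2(b)

Fix $\gamma<1/(\alpha c)$. Choose $\alpha'\in(\alpha,1)$, or $\alpha'=1$ if $\alpha=1$, together with $\eta\in(0,1]$ and $\epsilon\in(0,1/2)$, such that

$$\gamma(\alpha'+\eta)<(1-2\epsilon)/c. \tag{15}$$

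We will then choose a small constant $\theta\in(0,1]$ and a large integer $J$. The notation $o(1)$ refers to growing instance size.

### 1) Two Known Results

A Label Cover instance is a biregular bipartite graph $(U,V,\mathcal E)$ with maps $\pi_{uv}:\mathcal A\to\mathcal Z$ on its edges. Labels $a_u\in\mathcal A$ and $z_v\in\mathcal Z$ satisfy the edge $uv$ if $\pi_{uv}(a_u)=z_v$. For every $\delta>0$, there are fixed alphabets for which it is NP-hard to distinguish the following two cases [22], [23]:

- *Yes:* some labeling satisfies all edges.
- *No:* every labeling satisfies at most a fraction $\delta$ of them.

We take $\delta=J^{-2}$. Following Khot [24], we may also assume that

$$\Pr_{v\sim u}[\pi_{uv}(a)=\pi_{uv}(a')]\le1/J\quad\text{for all }u\text{ and }a\ne a', \tag{16}$$

where $v$ is a uniform neighbor of $u$. To arrange this, use the left vertex set $U^J$. Join $(u_1,\dots,u_J)$ to each tuple obtained by replacing one $u_j$ with a neighbor. Labels are tuples, and the edge map projects coordinate $j$ and keeps the others. Distinct labels can collide for at most one $j$, which gives (16). Biregularity and the yes case are preserved. Fixing $j$ and the other coordinates shows that the no case is preserved too.

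We also use concentration on the unitary group [25]. Let $f$ be a function of independent Haar-distributed $n\times n$ unitary matrices, and let it be $\Lambda$-Lipschitz for the distance $(\sum\|\mathbf O-\mathbf O'\|_F^2)^{1/2}$. Then, for an absolute constant $c_0>0$,

$$\Pr[|f-\mathbb Ef|\ge s]\le2\exp(-c_0ns^2/\Lambda^2). \tag{17}$$

### 2) Construction

Let $d_U,d_V$ be the left and right degrees, and let $q=|\mathcal A|$. Give each edge $d=2|\mathcal E|$ coordinates, and put

$$n=d\,d_V,\qquad R=d|\mathcal E|=n|V|.$$

Identify the coordinates of the edges at $v$ with $\mathbb C^n$. On the $d\,d_U$ coordinates of the edges at $u$, take the orthonormal Fourier basis $\{\boldsymbol\phi_{u,f}\}_f$. Let $\boldsymbol\phi_{u,f,v}\in\mathbb C^n$ be the part of $\boldsymbol\phi_{u,f}$ on the edge $uv$. Its squared norm is $1/d_U$.

For every $(v,z)\in V\times\mathcal Z$, draw an independent Haar unitary $\mathbf O_{v,z}$ of size $n$. The matrix $\mathbf B$ has one column for each triple $(u,a,f)$, so $M=qR$. For each neighbor $v$ of $u$, put $z=\pi_{uv}(a)$ and $\mathbf h=\mathbf O_{v,z}\boldsymbol\phi_{u,f,v}$. The nonzero entries of the column are:

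- $h_i$ at the *signal sensor* $(v,i)$, for $1\le i\le n$;
- $\sqrt2\,\theta h_i$ at the *auxiliary sensor* $(v,z,i)$, for $n/2<i\le n$;
- $\theta\sqrt\eta$ at one *private sensor*, used by no other column.

The data have $L=R$ snapshots, one for each signal sensor $\iota=(v,i)$. That snapshot is $\sqrt{p_\iota}$ times the unit vector of $\iota$, where

$$p_\iota=2-\alpha'\ \ (i\le n/2),\qquad p_\iota=\alpha'\ \ (i>n/2).$$

Write $\mathbf D=\operatorname{diag}(p_\iota)$. Then $\mathbf D\succeq\alpha'\mathbf I$ and $\operatorname{tr}\mathbf D=R$.

### 3) The Yes Case

Take a labeling that satisfies all edges, and select the $R$ columns $(u,a_u,f)$. Their signal part $\mathbf Q$ is unitary, because it is $\bigoplus_v\mathbf O_{v,z_v}$ times a permuted direct sum of Fourier matrices.

The coefficients $\mathbf Q^H\mathbf D^{1/2}$ fit the signal sensors exactly. The squared error is $2\theta^2\alpha'R/2$ on the auxiliary sensors and $\theta^2\eta R$ on the private ones. Thus

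$$\|\mathbf X-\mathbf B\mathbf S\|_F^2=\theta^2(\alpha'+\eta)R. \tag{18}$$

The rows of the coefficient matrix have Gram matrix $\mathbf Q^H\mathbf D\mathbf Q\succeq\alpha'\mathbf I$. If $\alpha=1$, this is the identity. Otherwise, each diagonal entry has mean one and is a 4-Lipschitz function of the unitaries. By (17), with probability $1-o(1)$ all these entries are at most $\alpha'/\alpha$. In either case $\mathbf S\in\mathcal S(R,\alpha)$.

### 4) The No Case: Labels Are Spread Out

Fix a set $\mathcal T$ of at most $(1+c)R$ columns, independently of the unitaries. Let $\lambda_{u,a}\in[0,1]$ be the fraction of the columns $(u,a,\cdot)$ that belong to $\mathcal T$. Put $\lambda_u=\sum_a\lambda_{u,a}$, whose average over $u$ is at most $1+c$. Define

$$\mathbf H_{v,z}=\sum_{\substack{(u,a,f)\in\mathcal T\\u\sim v,\ \pi_{uv}(a)=z}}\boldsymbol\phi_{u,f,v}\boldsymbol\phi_{u,f,v}^H,$$

$$\mu_{v,z}=\frac{\operatorname{tr}\mathbf H_{v,z}}n=\mathbb E_{u\sim v}\sum_{a:\,\pi_{uv}(a)=z}\lambda_{u,a}.$$

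Each pair $(u,a)$ contributes at most the projector onto the coordinates of the edge $uv$. Hence $\mathbf H_{v,z}\preceq q\mathbf I$.

Let $z_v$ maximize $\mu_{v,z}$. Draw $a_u$ with probabilities $\lambda_{u,a}/\lambda_u$, and choose it arbitrarily if $\lambda_u=0$. By biregularity,

$$\mathbb E_v\max_z\mu_{v,z}=\mathbb E_u\Big[\lambda_u\Pr_{v\sim u,\,a_u}[\pi_{uv}(a_u)=z_v]\Big].$$

The vertices with $\lambda_u\le J$ contribute at most $J\delta=1/J$.

If $\lambda_u>J$, two independent draws of $a_u$ coincide with probability at most $1/J$. By (16), their projections coincide with probability at most $2/J$. By Cauchy–Schwarz, the probability in the display is then at most $\sqrt{2/J}$. It follows that

$$\mathbb E_v\max_z\mu_{v,z}\le3(1+c)J^{-1/2},\qquad\mathbb E_v\sum_z\mu_{v,z}\le1+c .$$

Call $v$ *good* if $\max_z\mu_{v,z}\le J^{-1/4}$ and $\sum_z\mu_{v,z}\le J^{1/8}$. By Markov's inequality, the fraction $g$ of good vertices satisfies

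$$g\ge1-4(1+c)J^{-1/8}. \tag{19}$$

### 5) The No Case: Expected Residual

We use a leave-out argument of the kind that yields the Marchenko–Pastur law.

For a signal sensor $\iota=(v,i)$, let $\mathbf r_\iota^H$ be the corresponding row of $\mathbf B_{\mathcal T}$. Split $\mathbf r_\iota=\sum_z\mathbf r_{\iota,z}$ according to the projected label of each column at $v$. The summands have disjoint supports.

Pair each $\iota=(v,i)$, $i\le n/2$, with $\iota'=(v,i+n/2)$. For each of the $R/2$ pairs $P=\{\iota,\iota'\}$, put

$$\mathbf K_P=\sum_z\mathbf r_{\iota',z}\mathbf r_{\iota',z}^H,\qquad\text{so that}\qquad\|\mathbf K_P\|=\max_z\|\mathbf r_{\iota',z}\|^2 .$$

The Gram matrix of the selected columns is

$$\mathbf A=\sum_\iota\mathbf r_\iota\mathbf r_\iota^H+2\theta^2\sum_P\mathbf K_P+\theta^2\eta\mathbf I .$$

The squared distance from the unit vector of $\iota$ to their span is

$$\varrho_\iota=1-\mathbf r_\iota^H\mathbf A^{-1}\mathbf r_\iota=\frac1{1+\mathbf r_\iota^H(\mathbf A-\mathbf r_\iota\mathbf r_\iota^H)^{-1}\mathbf r_\iota}.$$

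The total squared residual is $\Phi_{\mathcal T}=\sum_\iota p_\iota\varrho_\iota$.

Let $\mathbf A_P$ be $\mathbf A$ without the terms $\mathbf r_\iota\mathbf r_\iota^H$, $\mathbf r_{\iota'}\mathbf r_{\iota'}^H$ and $2\theta^2\mathbf K_P$. Put

$$x_P=\operatorname{tr}(\mathbf K_P\mathbf A^{-1}),\qquad y_P=\operatorname{tr}(\mathbf K_P\mathbf A_P^{-1}).$$

We need three estimates.

*First estimate.* For each $z$, multiply rows $i$ and $i+n/2$ of $\mathbf O_{v,z}$ by an independent Haar $2\times2$ unitary. This preserves the joint distribution and leaves $\mathbf A_P$ unchanged. Averaging over these rotations removes the cross terms between different $z$ and treats the two rows equally. Hence

$$\mathbb E\,\mathbf r_\iota^H\mathbf A_P^{-1}\mathbf r_\iota=\mathbb E\,\mathbf r_{\iota'}^H\mathbf A_P^{-1}\mathbf r_{\iota'}=\mathbb E\,y_P .$$

We have $\mathbf A-\mathbf r_\iota\mathbf r_\iota^H\succeq\mathbf A_P$, and likewise for $\iota'$. Since $p_\iota+p_{\iota'}=2$, Jensen's inequality gives

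$$\mathbb E\,\Phi_{\mathcal T}\ge\sum_P\frac2{1+\mathbb E\,y_P}. \tag{20}$$

*Second estimate.* Expanding $\operatorname{tr}(\mathbf A\mathbf A^{-1})=|\mathcal T|$ and using $p_\iota\ge\alpha'$ gives

$$2\theta^2\sum_Px_P\le|\mathcal T|-\sum_\iota(1-\varrho_\iota)\le cR+\Phi_{\mathcal T}/\alpha'. \tag{21}$$

*Third estimate.* Let $\mathbf A'=\mathbf A_P+2\theta^2\mathbf K_P$. Since $\mathbf A_P\succeq\theta^2\eta\mathbf I$, we have $\mathbf A'\preceq(1+2\|\mathbf K_P\|/\eta)\mathbf A_P$. Therefore

$$\mathbf A_P^{-1}-\mathbf A'^{-1}\preceq\frac{2\|\mathbf K_P\|}{\theta^2\eta^2}\mathbf I .$$

The matrix $\mathbf A'^{-1}-\mathbf A^{-1}$ is positive semidefinite, has rank at most two, and has norm at most $1/(\theta^2\eta)$. Together these facts give

$$\theta^2(y_P-x_P)\le2\eta^{-2}\|\mathbf K_P\|\,(1+\operatorname{tr}\mathbf K_P).$$

Now $\|\mathbf r_{\iota',z}\|^2$ is the quadratic form of $\mathbf H_{v,z}$ at a uniform unit vector. It lies in $[0,q]$, has mean $\mu_{v,z}$, and has variance at most $q^2/n$. The alphabets are fixed and $n\to\infty$. Thus, uniformly in $\mathcal T$, every pair at a good vertex satisfies

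$$\theta^2\,\mathbb E(y_P-x_P)\le4\eta^{-2}J^{-1/8}+o(1)\le5\eta^{-2}J^{-1/8}. \tag{24}$$

*Combining the estimates.* Suppose that $\mathbb E\,\Phi_{\mathcal T}\le\theta^2R/c$. Keep only the $gR/2$ good pairs in (20) and apply Cauchy–Schwarz. Using (21), (24) and $x_P\ge0$, we obtain

$$\mathbb E\,\Phi_{\mathcal T}\ge\frac{g^2\theta^2R}{c+\theta^2+\theta^2/(\alpha'c)+5\eta^{-2}J^{-1/8}} .$$

Choose $\theta$ small and $J$ large, depending only on $\alpha',c,\eta,\epsilon$. By (19), whether or not the supposition holds,

$$\mathbb E\,\Phi_{\mathcal T}\ge(1-\epsilon)\theta^2R/c. \tag{25}$$

### 6) The No Case: All Sets at Once

The private sensors ensure that $\mathbf B_{\mathcal T}$ has smallest singular value at least $\theta\sqrt\eta$. Since $\|\mathbf X\|\le\sqrt2$, the least squares coefficients have spectral norm at most $\sqrt2/(\theta\sqrt\eta)$. Since $\mathbf H_{v,z}\preceq q\mathbf I$, changing the unitaries changes $\mathbf B_{\mathcal T}$ by

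$$\|\mathbf B_{\mathcal T}-\mathbf B'_{\mathcal T}\|_F^2\le3q\sum_{v,z}\|\mathbf O_{v,z}-\mathbf O'_{v,z}\|_F^2 .$$

Reusing the least squares coefficients after the change shows that $\sqrt{\Phi_{\mathcal T}}$ is $\Lambda$-Lipschitz, with the constant $\Lambda^2=6q/(\theta^2\eta)$.

By (17), its variance is $o(1)$. Its mean is therefore at least $\sqrt{\mathbb E\,\Phi_{\mathcal T}}-o(1)$. A second application of (17), together with (25), gives

$$\Pr\big[\Phi_{\mathcal T}<(1-2\epsilon)\theta^2R/c\big]\le2e^{-c_1nR}$$

for a constant $c_1>0$. There are at most $2^{qR}$ sets $\mathcal T$, and $n\to\infty$. Hence, with probability $1-o(1)$, *every* set of at most $(1+c)R$ columns satisfies

$$\Phi_{\mathcal T}\ge(1-2\epsilon)\theta^2R/c. \tag{26}$$

The construction has polynomial size. Haar unitaries can be sampled to any required precision by orthogonalizing Gaussian matrices. Because the least squares coefficients are bounded, rounding $\mathbf B$ and $\mathbf X$ to polynomially many bits preserves the strict gap in (15).

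By (15) and (18), an algorithm with factor $\gamma$ returns a squared residual below the bound (26) in the yes case. In the no case, no such set exists. Computing the residual of the returned set therefore decides Label Cover with bounded error, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ■
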